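# On Generic Noiseless Least Squares, Oracle Step Sizes Give SGD an Asymptotic Rate Free of the Condition Number at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## 1 The Idea

Two facts about least squares in $\mathbf R^d$ sit at opposite ends of the batch size scale. With the exact gradient, $d$ well chosen step sizes finish the problem. With one Gaussian sample per iteration, a well chosen step size shrinks the expected squared error, in a suitable norm, by $1-1/d$. Neither fact involves the condition number. But the first needs the same Hessian at every iteration, and the second needs a Hessian of rank one. A mini-batch offers neither.

We show that the phenomenon persists at every batch size and does not need Gaussian data. Take a noiseless least squares problem whose rows have a density, or more generally put at most half their mass on any quadric cone. Let an oracle that knows the solution and the distribution look at each batch and pick a real step size, possibly zero or negative. Then SGD can be made to converge in mean square at the asymptotic rate $1-d^{-C}$, where $C$ is an absolute constant. No moment assumption is needed. Without some assumption on the rows, the statement is false.

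## 2 Introduction

The note [1] casts the choice of step size as a Markov decision process. For single samples, it argues approximately that the optimal policy is a line search on a quadratic with the inverse Hessian. It also suggests that the right scalar can do the job of a preconditioner. Is that a peculiarity of Gaussian samples? Does it survive mini-batching? We find the following for noiseless least squares with real-valued oracle step sizes.

- If no quadric cone carries more than half the data, the optimal asymptotic rate is at most $1-d^{-C}$ at every batch size (Claim 1). This is the main result.
- With one sample per iteration, the optimal rate has an exact formula for every distribution. It equals $1-1/d$ whenever there is a density (Claim 2).
- On block-sparse data, mini-batching can bring the condition number back. For $d\ge4$, a problem with rate $1-1/d$ at batch size one can have rate nearly as slow as $1-(2/d)^b$, or slower, at batch size $b$ (Claim 3).
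- On Gaussian data, after a start-up phase, one small constant step size and the freedom to skip batches reduce the objective by a factor $\epsilon$ in $O(d\log(\kappa/\epsilon))$ expected iterations (Claim 4).

As in [1], these are statements about what step sizes can do. They are not practical algorithms.

Here is the model. Let $d\ge2$, let $a$ be a random vector in $\mathbf R^d$, and let $f_a(x)=\frac12[a^\top(x-x^*)]^2$. Each iteration draws $b$ fresh independent copies of $a$. The error $v_t=x_t-x^*$ obeys

$$v_{t+1}=(I-\gamma_tH_t)v_t,\qquad H_t=\frac1b\sum_{i=1}^b a_{t,i}a_{t,i}^\top. \tag{1}$$

A *policy* picks $\gamma_t\in\mathbf R$, possibly at random. It knows $x^*$, the law of $a$, and the batches up to and including the current one. It does not see future batches.

Call $v$ *regular* if $\Pr(a\ne0,\ a^\top v=0)=0$. By Fubini, almost every $v$ is regular. The optimal cost and the optimal rate are

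$$\mathcal L_T(v_0)=\inf_{\text{policies}}\mathbb E|v_T|^2,\qquad \rho_b=\sup_{v_0\text{ regular}}\ \limsup_{T\to\infty}\mathcal L_T(v_0)^{1/T}.$$

When $A=\mathbb E\,aa^\top$ is finite and positive definite, measuring the error by the mean objective gives the same rate. We write $\kappa$ for the condition number of $A$.

Acceleration by step sizes goes back at least to Young [2], and was revived by fractal and silver schedules [3, 4], with a stochastic extension in [5]. The general guarantees we know for mini-batch SGD on least squares, with constant steps [6] or momentum [7, 8], depend polynomially on a condition number. Those methods need no oracle.

The closest work to ours concerns single samples. The Gaussian rate $1-1/d$ is announced in [1], and also follows from the expected projection analysis of Gower and Richtárik [9]. Arya, Chiu and Ranade [10] study a related control problem with uniformly random directions. An omniscient teacher that selects examples for SGD appears in [11]. We know of no earlier rate that is uniform over condition numbers and batch sizes.

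## 3 Good Step Sizes For Every Batch Size

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, and let $D=d(d+1)/2$ be its dimension. Our assumption is

$$\Pr(a^\top Sa=0)\le\tfrac12\qquad\text{for every nonzero }S\in\mathbb S. \tag{2}$$

It holds when $a$ has a density. It also holds, almost surely, for uniform sampling from a data set of at least $2D$ rows drawn independently from a density.

**Claim 1.** *There is an absolute constant $C$ with the following property. Under (2), for every batch size $b$ and every $v_0$, there are a policy and a finite $K$ such that*

$$\mathbb E|v_T|^2\le K\,(1-d^{-C})^T\qquad\text{for all }T.$$

*In particular $\rho_b\le1-d^{-C}$. The prefactor $K$ may depend on the law of $a$, on $b$, and on $v_0$.*

The policy first steers the error close to a special ray. Near that ray, in a suitable norm, the sampling noise and the mean gradient together can push the error in any direction. The policy then slides down the ray.

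Throughout, "poly" stands for $d^c$ with an absolute exponent $c$ that may change between occurrences. We set $0/0=0$. We twice use the fact that a compact set of vectors contains a *maximum volume basis* of its span. By Cramer's rule, every member of the set has coordinates in $[-1,1]$ in that basis.

The proof rests on four lemmas. The first is a variant of the radial isotropic position of Tyler, Barthe and Forster [12–14]. Define the *spread* of a random positive semidefinite matrix $M$ on $\mathbf R^n$ by

$$\sigma(M)=\inf_{W}\frac{\Pr(\operatorname{range}M\not\subset W)}{\operatorname{codim}W},$$

where $W$ runs over the proper subspaces, including $\{0\}$.

**Lemma 1.** *If $0<\sigma'<\sigma(M)$, there is a $B\succ0$ with $\mathbb E[M/\operatorname{tr}BM]\succeq\sigma'B^{-1}$.*

**Lemma 2.** *Let $(X_i,Y_i)$, $i\le b$, be i.i.d. real pairs with $X_i^2\le Y_i$, and let $r\ge0$. Then*

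$$\mathbb E\frac{(\sum X_i)^2}{r^2+\sum Y_i}\ \ge\ \mathbb E\frac{\sum X_i^2}{r^2+\sum Y_i}.$$

The third lemma says that the batch Hessian $H$ of (1) is well spread in a norm generated by rank-one matrices and a single extra matrix.

**Lemma 3.** *Under (2), there are a Euclidean norm $\|\cdot\|_*$ on $\mathbb S$, a matrix $F\in\mathbb S$ with $\lambda_{\max}(F)=1$, and a basis $U_1,\dots,U_D$ of $\mathbb S$ consisting of rank-one matrices with $0\preceq U_l\preceq F$, such that:*

1. *$\|F\|_*$ and $\|U_l\|_*$ are at most poly. Every $X\in\mathbb S$ is a combination of $F,U_1,\dots,U_D$ with coefficients of size at most $\mathrm{poly}\cdot\|X\|_*$.*
2. *For every nonzero $X\in\mathbb S$, the angle in this norm satisfies $\mathbb E\cos_*^2(X,H)\ge1/\mathrm{poly}$.*

The fourth lemma finds the ray.

**Lemma 4.** *With $F$ and $U_l$ as above, put $U_l(s)=e^{sF}U_le^{-sF}$ for $0\le s\le1$. There are a Euclidean norm $\|\cdot\|$ on $\mathbf R^d$, a vector $z$ with $0<\|z\|\le2$, and members $R_1,\dots,R_N$ of the family $\{U_l(s)\}$, with $N\le d^2$, such that:*

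1. *$F$ and all the $U_l(s)$ have operator norm at most poly for $\|\cdot\|$.*
2. *Every $y\in\mathbf R^d$ equals $c_0Fz+\sum_ic_iR_iz$ for some $c$ with $|c|\le\mathrm{poly}\cdot\|y\|$.*

*Proof of Claim 1.* Fix $\theta=1/\mathrm{poly}$ so that the expectation in Lemma 3 is at least $2\theta$. The policy is assembled from *routines*. A routine either skips a batch, by taking $\gamma=0$, or accepts it. It accepts with probability at least $\theta$ given the past. It stops after a fixed number of acceptances, called its length. Its *product* is the product of its matrices $I-\gamma H$. All the error bounds below hold for every outcome.

Measure matrices by the submultiplicative norm

$$\nu(X)=\max_{0\le s\le1}\|e^{sF}Xe^{-sF}\|.$$

The first parts of Lemmas 3 and 4 give $\nu(X)\le\mathrm{poly}\cdot\|X\|_*$ for $X\in\mathbb S$. The parameters $h$ and $\eta$ below are taken smaller than a threshold of the form $1/\mathrm{poly}$. The poly factors in the error bounds do not depend on them.

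*Step 1: symmetric matrices.* Let $X\in\mathbb S$ with $\|X\|_*\le h$. We build $I+X$ by matching pursuit [15]. Keep the residual $X+\sum\gamma_kH_k$, summed over the steps so far. Accept a batch if its squared cosine with the residual is at least $\theta$. This has probability at least $\theta$. Choose $\gamma$ to minimize the $*$-norm of the new residual. If the residual is already zero, accept with $\gamma=0$.

After $k$ acceptances the residual has norm at most $(1-\theta)^{k/2}h$, and so does the next term $\gamma H$. After $\lceil2\theta^{-1}\log(1/h)\rceil$ acceptances,

$$\Big\|X+\sum\gamma_kH_k\Big\|_*\le h^2,\qquad\sum\|\gamma_kH_k\|_*\le2h/\theta.$$

Expanding the product $G$ of this routine gives

$$\nu(G-I-X)\le\mathrm{poly}\cdot h^2. \tag{3}$$

*Step 2: their conjugates.* Let $|c|\le h$. We build $I+cU_l(s)$ by flowing along $F$, acting, and flowing back, a standard device in geometric control [16]. Put $n=\lceil h^{-2}\rceil$. Run Step 1 $n$ times with $X=-(s/n)F$, once with $X=cU_l$, and $n$ times with $X=(s/n)F$. Call the products $G_1,\dots,G_{2n+1}$.

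Let $s_0,\dots,s_{2n+1}$ be the sequence $0,s/n,\dots,s,s,\dots,s/n,0$. Since it begins and ends at zero,

$$G_{2n+1}\cdots G_1=\tilde G_{2n+1}\cdots\tilde G_1,\qquad\tilde G_j=e^{s_jF}G_je^{-s_{j-1}F}.$$

For $j\ne n+1$, apply (3) with $\mathrm{poly}/n$ in place of $h$ to get

$$\|\tilde G_j-I\|\le\nu\big(e^{(s_j-s_{j-1})F}G_j-I\big)\le\mathrm{poly}/n^2.$$

Also by (3), $\|\tilde G_{n+1}-I-cU_l(s)\|\le\mathrm{poly}\cdot h^2$. So the whole product is within $\mathrm{poly}\cdot h^2$ of $I+cU_l(s)$ in the operator norm $\|\cdot\|$.

*Step 3: one round.* Suppose $v=z+y$ with $\|y\|\le\eta$. By Lemma 4, choose $c$ with $|c|\le\mathrm{poly}\cdot\eta$ and

$$c_0Fz+\sum c_iR_iz=-y-\eta z.$$

Run the routines for $I+c_0F,\ I+c_1R_1,\dots,I+c_NR_N$. Their combined product is within $\mathrm{poly}\cdot\eta^2$ of $I+c_0F+\sum c_iR_i$. The new error is therefore within $\mathrm{poly}\cdot\eta^2$ of $(1-\eta)z$.

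Now fix $\eta=1/\mathrm{poly}$ small enough that this distance is at most $(1-\eta)\eta$. Then the new error is $(1-\eta)(z+y')$ with $\|y'\|\le\eta$. Since (1) is linear in $v$, the round can be repeated forever. Its length $L$ is at most poly.

*Step 4: start-up.* Assume $v_0\ne0$. Any two vectors at an acute angle are related by a positive definite matrix. Since $d\ge2$, we can write $z=e^{S_3}e^{S_2}e^{S_1}v_0$ with $S_j\in\mathbb S$. For each $j$ in turn, run Step 1 $n$ times with $X=S_j/n$. By (3), the product tends to $e^{S_3}e^{S_2}e^{S_1}$ as $n\to\infty$, uniformly over outcomes. So a routine of finite length brings $v_0$ within $\eta$ of $z$.

*Step 5: counting.* Let $k_T$ be the number of acceptances in the first $T$ iterations, and put $\beta=(1-\eta)^{2/L}$. Every step has $\|\gamma H\|_*\le1$. Hence $|v|$ grows by at most a fixed factor during the start-up or within a round, and $|v_T|^2\le K\beta^{k_T}$ for a deterministic $K$.

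Each batch is accepted with conditional probability at least $\theta$, so

$$\mathbb E\beta^{k_T}\le\big(1-\theta(1-\beta)\big)^T.$$

Finally, $\theta(1-\beta)\ge1/\mathrm{poly}$. □

*Proof of Lemma 1.* On the set $B\succeq I$, consider the continuous function

$$\Phi(B)=\mathbb E\Big[1_{M\ne0}\log\frac{\operatorname{tr}BM}{\operatorname{tr}M}\Big]-\sigma'\log\det B.$$

We show that it tends to infinity with $B$. Take a sequence with log-eigenvalues $\ell_1\ge\dots\ge\ell_n\ge0$ and $\ell_1\to\infty$. Pass to a subsequence on which the eigenvectors converge to $u_1,\dots,u_n$ and $\ell_j/\ell_1\to x_j$. Put $x_{n+1}=0$. The integrand is nonnegative. After division by $\ell_1$, its lower limit is at least $x_j$ whenever $Mu_j\neq0$, so it is at least

$$\sum_j(x_j-x_{j+1})\,1\{Mu_i\ne0\text{ for some }i\le j\}.$$

The $j$th event has probability at least $j\sigma(M)$. Fatou's lemma gives

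$$\liminf\Phi/\ell_1\ge(\sigma(M)-\sigma')\sum_jx_j>0.$$

So $\Phi$ has a minimizer $B$. Its derivative there in the direction $yy^\top$ is nonnegative. That is, $\mathbb E[y^\top My/\operatorname{tr}BM]\ge\sigma'y^\top B^{-1}y$ for all $y$. □

*Proof of Lemma 2.* Each cross term equals

$$\int_0^\infty e^{-ur^2}\big(\mathbb E[X_1e^{-uY_1}]\big)^2\big(\mathbb Ee^{-uY_1}\big)^{b-2}du\ \ge\ 0.$$

Fubini applies because $|X_iX_j|\le\sum Y_k$. □

*Proof of Lemma 3.* Scaling does not change angles, so take $H=\sum X_i$ with $X_i=a_ia_i^\top$. By (2), the operator $\sum X_i\otimes X_i$ on $\mathbb S$ has spread at least $1/(2D)$. Lemma 1 gives a Euclidean norm $\|\cdot\|_0$ on $\mathbb S$ such that, with $Q=\sum\|X_i\|_0^2$,

$$\mathbb E\frac{\sum\ell(X_i)^2}{Q}\ge\frac{\|\ell\|_0^2}{4D} \tag{4}$$

for every linear functional $\ell$. Functionals carry the dual norm.

Since $\Pr(Q>0)\ge1/2$, we can choose $r>0$ so that the weight $w=1/(r^2+Q)$ satisfies $\mathbb E[1_{Q>0}\,r^2w]=1/(8D)$. On $Q>0$ we have $w=(1-r^2w)/Q$. So Lemma 2 and (4) give

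$$\mathbb E[w\,\ell(H)^2]\ge\mathbb E\Big[w\sum\ell(X_i)^2\Big]\ge\frac{\|\ell\|_0^2}{8D}. \tag{5}$$

Next we center $H$. Split it as $H'+H''$, where $H'$ collects the terms with $\|X_i\|_0\le r$. Put $m=\mathbb EH'\succeq0$. Let $Y_i=\min(1,\|X_i\|_0^2/r^2)$ and $y=b\,\mathbb EY_1$. Using $u^{Y_i}\le1-(1-u)Y_i$ for $0<u\le1$,

$$\frac1{8D}\le\mathbb E\frac1{1+\sum Y_i}=\int_0^1\mathbb E\,u^{\sum Y_i}\,du\le\int_0^1e^{-(1-u)y}\,du\le\frac1y.$$

Thus $y\le8D$. The summands of $H'-m$ are independent, centered and bounded by $2r$, with total variance at most $r^2y$. Hence $\mathbb E\|H'-m\|_0^4\le r^4(4y+3y^2)$.

The number $k$ of terms in $H''$ is binomial with mean at most $y$, and $\|H''\|_0^2\le kQ$. Since $wr^2\le1$ and $wQ\le1$, we obtain

$$\mathbb E\big[w^2\|H-m\|_0^4\big]\le\mathrm{poly}. \tag{6}$$

Define the new norm, and record its dual:

$$\|X\|_*^2=\min_c\big\{\|X-cm/r\|_0^2+c^2\big\},\qquad\|\ell\|_*^2=\|\ell\|_0^2+\ell(m)^2/r^2.$$

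Then $\|H\|_*^2\le\|H-m\|_0^2+r^2$, so $\mathbb E[w^2\|H\|_*^4]\le\mathrm{poly}$. Also, by (6),

$$\frac{\ell(m)^2}{8Dr^2}\le\mathbb E[w\,\ell(m)^2]\le2\,\mathbb E[w\,\ell(H)^2]+\mathrm{poly}\cdot\|\ell\|_0^2.$$

Together with (5), this gives $\|\ell\|_*^2\le\mathrm{poly}\cdot\mathbb E[w\,\ell(H)^2]$. Take $\ell=\langle X,\cdot\rangle_*$ with $\|X\|_*=1$. By Cauchy–Schwarz,

$$\frac1{\mathrm{poly}}\le\mathbb E\big[w\|H\|_*^2\cos_*^2(X,H)\big]\le\mathrm{poly}\cdot\big(\mathbb E\cos_*^4(X,H)\big)^{1/2}.$$

This proves part 2.

For part 1, let $U_1,\dots,U_D$ be a maximum volume basis among the matrices $\alpha\alpha^\top$ with $\|\alpha\alpha^\top\|_0=1$. By (4), every $\ell$ has size at least $\|\ell\|_0/(2\sqrt D)$ on some matrix of this form. Hence $\max_l|\ell(U_l)|\ge\|\ell\|_0/(2D^{3/2})$. By duality, the coordinates of any $X$ in this basis have size at most $2D^{3/2}\|X\|_0$.

Put $F=m/r+\sum U_l$. Then $F\succeq U_l$, $\|U_l\|_*\le1$ and $\|F\|_*\le D+1$. For the minimizing $c$ in the definition of $\|X\|_*$, the identity

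$$X=(X-cm/r)+cF-c\sum U_l$$

gives the required coefficients. Finally, divide $F$ and the $U_l$ by $\lambda_{\max}(F)$, and multiply the norm by the same number. □

*Proof of Lemma 4.* We use the Markov–Newman inequality [17] in the following form. If $\phi(s)=\sum_{j=1}^nc_je^{\lambda_js}$ with real coefficients and real exponents $|\lambda_j|\le1$, then

$$\max_{[0,1]}|\phi'|\le C'n^2\max_{[0,1]}|\phi|$$

for an absolute constant $C'$.

Let $R_1,\dots,R_N$ be a maximum volume basis of the family $\{U_l(s)\}$. Each coordinate of $U_l(s)$ is bounded by $1$ on $[0,1]$. It is an exponential sum whose exponents are differences of eigenvalues of $F$. So its derivative is at most poly. Since $U_l'(s)=FU_l(s)-U_l(s)F$,

$$FR_i-R_iF=\sum_j\Gamma_{ij}R_j,\qquad|\Gamma_{ij}|\le\mathrm{poly}. \tag{7}$$

Let $u$ be a unit vector with $Fu=u$. Put $\delta=1/(24ND)$, and define

$$\mathcal A(S)=\delta\sum_iR_iSR_i^\top,\qquad\Sigma=\sum_{k<D}\mathcal A^k(uu^\top).$$

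Each $R_i$ has spectral norm at most $e$. So the eigenvalues of $\mathcal A$, as an operator on $\mathbb S$, have modulus at most $1/(3D)$. The non-leading coefficients of its characteristic polynomial are then smaller than $1$ in size. By Cayley–Hamilton, $\mathcal A^D(uu^\top)\preceq\Sigma$. Since $\Sigma+\mathcal A^D(uu^\top)=uu^\top+\mathcal A(\Sigma)$,

$$\mathcal A(\Sigma)\preceq2\Sigma,\qquad\Sigma\preceq uu^\top+\mathcal A(\Sigma). \tag{8}$$

By the first inequality, the range of $\Sigma$ is invariant under the $R_i$. Their span contains $\mathbb S$, so $\Sigma\succ0$. Define $\|y\|^2=y^\top\Sigma^{-1}y$. Then $\|u\|\le1$ and $\|R_i\|^2\le2/\delta$, which bounds every $\|U_l(s)\|$ by poly.

To bound $F$, let $W_k$ be the matrix whose columns are the vectors $R_{i_1}\cdots R_{i_k}u$. Then $\mathcal A^k(uu^\top)=\delta^kW_kW_k^\top$. Move $F$ through each word using (7), and finish with $Fu=u$. This gives $FW_k=W_kT_k$, where

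$$T_k=I+\sum_{j=1}^kI^{\otimes(j-1)}\otimes\Gamma^\top\otimes I^{\otimes(k-j)}.$$

For $k<D$, the spectral norm of $T_k$ is at most poly. So $F\Sigma F\preceq\mathrm{poly}\cdot\Sigma$, which completes part 1.

Part 2 is where rank one matters. Write $R_i=p_iq_i^\top$. Let $z=u+\epsilon g$, where $\epsilon=1/(2\|F\|)\le1/2$ and $g$ is uniform in the unit ball of $\|\cdot\|$. The variable $q_i^\top g/(q_i^\top\Sigma q_i)^{1/2}$ has density at most $\sqrt d$. By a union bound, some $g$ satisfies

$$|q_i^\top z|\ge\frac{\epsilon}{4N\sqrt d}\,(q_i^\top\Sigma q_i)^{1/2}\qquad\text{for all }i.$$

Fix this $g$. Then $0<\|z\|\le2$, and

$$R_i\Sigma R_i^\top=(q_i^\top\Sigma q_i)\,p_ip_i^\top\preceq\mathrm{poly}\cdot(R_iz)(R_iz)^\top.$$

Also, $u=Fz-\epsilon Fg$ with $\|\epsilon Fg\|\le1/2$, so $uu^\top\preceq2(Fz)(Fz)^\top+\Sigma/2$. Substitute both bounds into the second inequality of (8). We get $\Sigma\preceq\mathrm{poly}\cdot JJ^\top$, where $J=[Fz,R_1z,\dots,R_Nz]$. The least norm solution of $Jc=y$ then has $|c|^2=y^\top(JJ^\top)^{-1}y\le\mathrm{poly}\cdot\|y\|^2$. □

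## 4 What Can Be Done on Arbitrary Data?

Now drop assumption (2), and let

$$\sigma=\sigma(aa^\top)=\inf_W\frac{\Pr(a\notin W)}{\operatorname{codim}W}.$$

Always $\sigma\le1/d$, with equality when $a$ has a density.

**Claim 2.** *For every law of $a$,*

$$\rho_1=1-\sigma,\qquad\rho_b\le1-\sigma^b/b.$$

*Moreover, for $0<\sigma'<\sigma$ there is a $B\succ0$ such that, from every regular $v$, an exact line search on $\|x-x^*\|_B^2$ multiplies that function by at most $1-\sigma'^b/b$ in expectation.*

So with single samples, line searches on fixed quadratics come arbitrarily close to the optimal rate, as [1] anticipated. For Gaussian data $B=A^{-1}$ works. In general $B$ is built from the directions of the samples alone, and $A$ need not exist. The claim also shows that $C\ge1$ in Claim 1.

The exponential dependence on $b$ is unavoidable.

**Claim 3.** *Let $d\ge4$. With probability $1-2/d$ let $a=(g_1,0)$, and otherwise let $a=(0,\sqrt\delta\,g_2)$, where $g_1\in\mathbf R^{d-2}$ and $g_2\in\mathbf R^2$ are standard Gaussian. Then $\rho_1=1-1/d$ for all $\delta>0$, but for every $b$,*

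$$\liminf_{\delta\to0}\rho_b\ge1-(2/d)^b.$$

With the exact gradient, this problem takes two steps. So an intermediate batch size can be much worse than both extremes.

*Proof of Claim 2.* Take $B$ from Lemma 1 with $M=aa^\top$. Let $v$ be regular with $\|v\|_B=1$. Put

$$Z_i=a_i(a_i^\top v),\qquad X_i=v^\top BZ_i,\qquad Y_i=\|Z_i\|_B^2.$$

By regularity, $X_i^2/Y_i=(a_i^\top Bv)^2/(a_i^\top Ba_i)$ almost surely. This ratio lies in $[0,1]$ and has mean at least $\sigma'$. The expected decrease from the line search is

$$\mathbb E\frac{(\sum X_i)^2}{\|\sum Z_i\|_B^2}\ \ge\ \frac1b\,\mathbb E\frac{(\sum X_i)^2}{\sum Y_i}\ \ge\ \frac1b\,\mathbb E\frac{\sum X_i^2}{\sum Y_i}\ \ge\ \frac1b\,\mathbb E\prod_i\frac{X_i^2}{Y_i}\ \ge\ \frac{\sigma'^b}{b}.$$

The second inequality is Lemma 2. The third holds because a weighted mean of numbers in $[0,1]$ is at least their product.

To iterate, we must keep $v$ regular. On a line through a regular point, almost every nonzero sample is orthogonal to at most one point. So only countably many points of the line are irregular. Perturb each step along its line by a continuous random amount of $B$-length at most $\epsilon\|v\|_B$. This preserves regularity almost surely and costs at most $\epsilon^2\|v\|_B^2$. Letting $\epsilon\to0$ and $\sigma'\to\sigma$ proves the upper bounds, which are trivial if $\sigma=0$.

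For the lower bound at $b=1$, choose $W$ of codimension $k$ with $\Pr(a\notin W)\le k(\sigma+\epsilon)$. Let bars denote projection onto $W^\perp$. The spread of $\bar a\bar a^\top$ on $W^\perp$ is at least $\sigma$. By Lemma 1, or trivially if $\sigma\le\epsilon$, some $B\succ0$ on $W^\perp$ satisfies

$$P:=\mathbb E\frac{B^{1/2}\bar a\bar a^\top B^{1/2}}{\bar a^\top B\bar a}\succeq(\sigma-\epsilon)I.$$

Since $\operatorname{tr}P\le k(\sigma+\epsilon)$, also $P\preceq(\sigma+2d\epsilon)I$. Every step moves $\bar v$ along $\bar a$, and does no better than the line search in this norm. So every policy has

$$\mathbb E\|\bar v_T\|_B^2\ge(1-\sigma-2d\epsilon)^T\|\bar v_0\|_B^2$$

for small $\epsilon$. Start at a regular point outside $W$, and let $\epsilon\to0$. □

*Proof of Claim 3.* Here $\mathbb E[aa^\top/|a|^2]=I/d$. Taking the trace over $W^\perp$ shows that $\Pr(a\notin W)\ge(\operatorname{codim}W)/d$. So $\sigma=1/d$, and Claim 2 gives $\rho_1$.

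Write $v=(p,q)$ and $H=H^{(1)}\oplus\delta H^{(2)}$. For $0<\epsilon<1$, let $V(v)=|p|^\epsilon|q|^{2-\epsilon}$, which is at most $|v|^2$. When $p,q\ne0$, define

$$m_\delta=\inf_\gamma V(v-\gamma Hv)/V(v).$$

By scaling and rotation within each block, the law of $m_\delta$ does not depend on $v$. So every policy has $\mathbb EV(v_T)\ge(\mathbb Em_\delta)^TV(v_0)$, and $\rho_b\ge\mathbb Em_\delta$.

With probability $1-(2/d)^b$, the batch contains a sample of the first kind. Then almost surely $H^{(1)}p$ is nonzero and not parallel to $p$. So every step multiplies $|p|$ by at least some $s_1>0$. Likewise every step multiplies $|q|$ by at least some $s_2>0$. Neither bound depends on $\delta$.

Let $\delta\to0$. For $|\gamma|\le\delta^{-1/2}$, the multiplier of $|q|$ tends to $1$ uniformly. For $|\gamma|>\delta^{-1/2}$, the multiplier of $|p|$ tends to infinity uniformly. Hence $\liminf m_\delta\ge s_1^\epsilon$ on this event. Apply Fatou's lemma, then let $\epsilon\to0$. □

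## 5 How Can a Constant Step Size Ignore the Condition Number?

For Gaussian data the special ray can be taken to be the top eigenvector, and everything is explicit. The gradient noise in *every* direction scales with the square root of the objective. By keeping a relatively large error along the top eigenvector, the policy keeps the noise strong enough to steer the flat directions. The example of Claim 3 defeats this, because error in one block creates no noise in the other.

**Claim 4.** *Let $a\sim N(0,A)$ with $A\succ0$, and let $0<\epsilon\le1/2$. For every $b$ and $v_0$, a policy reduces the mean objective by a factor $\epsilon$ in*

$$O\big((d+b)\log(2b)+d\log(\kappa/\epsilon)\big)$$

*expected iterations. The first term counts a start-up phase with real step sizes. After it, every step size is either $0$ or $10^{-6}/(d\,\lambda_{\max}(A))$.*

*Proof.* Normalize so that $A=1\oplus A'$ with $0\prec A'\preceq I$. Put $u=A^{-1/2}v$ and $w=Au$, and scale so that $|u|=1$ initially. Splitting the whitened samples along and across $w$ shows that a step has the law

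$$u'=u-\gamma\Big(\xi w+|w|\sqrt{\xi/b}\;g\Big).$$

Here $\xi\sim\chi_b^2/b$, and $g$ is an independent standard Gaussian in $w^\perp$.

The normalized step direction has a second moment matrix with eigenvalues $b/(b+d-1)$ and $1/(b+d-1)$. So a line search on $|u-e_1|^2$ contracts that quantity by at least $1-1/(b+d-1)$ in expectation. Put $r=1/100$. After $O((d+b)\log(2b))$ expected iterations, $|u-e_1|\le r/(2\sqrt b)$. Then $1/2\le u_1\le2$, and $u$ lies in the cone

$$\big\{u_1\,(1,\ y/\sqrt b):\ u_1>0,\ |y|\le r\big\}.$$

From then on let $\gamma=10^{-6}/d$. Take the step if it stays in the cone and multiplies $u_1$ by at most $1-\gamma/4$. Otherwise skip the batch. We show that the step is taken with probability at least an absolute constant.

Scale so that $u_1=1$, which gives $1\le|w|\le2$. Write $g=(g_1,\zeta)$ and $\tilde y=(I-\gamma\xi A')y$. Then

$$u_1'=1-\gamma\big(\xi+|w|\sqrt{\xi/b}\,g_1\big),\qquad u_1'y'=\tilde y-\gamma|w|\sqrt\xi\,\zeta.$$

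The variance of $g_1$ is at most $r^2$, and the covariance of $\zeta$ lies between $(1-r^2)I$ and $I$. The event $\xi\in[1/2,2]$ has probability bounded below uniformly in $b$. Given such a $\xi$, with probability at least $1/4$,

$$\zeta^\top\tilde y\ge|\tilde y|/2,\qquad|g_1|\le1/12,\qquad|\zeta|^2\le100d.$$

On this event $1-3\gamma\le u_1'\le1-\gamma/4$. Since $|\tilde y|\le r$,

$$|u_1'y'|^2\le|\tilde y|^2-\tfrac\gamma2|\tilde y|+800\gamma^2d\le r^2-\tfrac\gamma2r+800\gamma^2d\le r^2(1-3\gamma)^2.$$

So $|y'|\le r$, and the step is taken.

The mean objective is $\frac12u^\top A^2u$. In the cone it is at most $2\kappa^2u_1^2$ times its initial value. So $O(d\log(\kappa/\epsilon))$ accepted steps suffice. □

## 6 What Remains Open

The exponent $C$ that our proof yields is large. We do not know whether the rate $1-c/d$ holds under (2) at every batch size. Claim 1 is asymptotic: we have not bounded the length of its start-up phase, or the prefactor $K$, uniformly over distributions. Its policy also takes negative steps, and we do not know whether they can be avoided in general.
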